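# NP-hardness of planar elliptic inverse problems with finitely many measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the solution of $-\nabla\cdot(a\nabla u)=f$ is known everywhere, the coefficient can be sought by minimizing a convex energy functional. We show that, unless P = NP, no efficient method can do the corresponding job for sampled data. Fix a bounded planar domain, zero boundary values, a bounded source $f\neq0$, and bounds $0<\lambda\le a\le\Lambda$ on a measurable coefficient. If $\Lambda/\lambda\ge10^5$, it is NP-hard to decide whether $M$ given point values of $u$ can be matched exactly, or whether every admissible coefficient misses one of them by more than $M^{-4}$. For measurements of differences between two points, the same holds for all $\lambda<\Lambda$. In both cases the set of matching coefficients can have exponentially many connected components.

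*Keywords:* Inverse problem; Parameter identification; Output least-squares; Convex reformulation; Computational complexity; Quasiregular mapping

## 1. Introduction

Steady flow in an aquifer and steady heat conduction in a plate are both described by the boundary value problem

$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1}$$

In the first application, $a$ is the transmissivity, $f$ the recharge and $u$ the hydraulic head. The *direct problem* produces the state $u=u(a)$ from the coefficient. The *inverse problem* asks for a coefficient that explains observations of the state.

The usual tool for the inverse problem is the output least-squares functional $\|u(a)-z\|^2$, which is in general not convex. The energy functional

$$\int_\Omega a\,|\nabla(u(a)-z)|^2, \tag{2}$$

studied by Knowles [12], Zou [18] and Gockenbach and Khan [7], is convex. Khan and Rouhani [11] used this convexity to propose a strongly convergent scheme based on iterative regularization. However, (2) needs $z$ throughout $\Omega$. As noted in [11], actual data are finitely many measurements, which are first interpolated. The interpolant need not be a state of (1), and a minimizer of (2) need not reproduce the measurements. One would therefore like a formulation, convex or not, that fits the measurements themselves by an efficient and globally convergent method.

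Our objective is to show that in the plane no such method exists, unless P = NP. We prove this for point values when $\Lambda/\lambda\ge10^5$, and for differences of point values whenever $\lambda<\Lambda$. The domain, the source and the bounds are fixed. For example, one may take the unit square and $f=1$. Only the measurements vary.

Positive results are known under other assumptions. Harrach [8] gave a convex reformulation of the Calderón problem with finitely many unknowns and sufficiently many measurements; see also [9]. Polynomial-time statistical methods for smooth coefficients and suitable initializations are treated in [14]. On the negative side, data fitting is NP-hard in polychromatic tomography [3], where the unknowns are vectors and the measurement vectors encode the instance. We know of no earlier hardness theorem for (1). The difficulty is that the instance must be encoded in values of one solution of one fixed equation, and that the encoding must withstand every measurable coefficient, including arbitrary microstructures.

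The idea is as follows. The state and its stream function form a planar map $F=(u,\psi)$, of which only the first component is measured. We choose data whose slope alternates between the extremes that the bounds allow. On selected pieces of the domain, this determines $F$ approximately, up to an unknown vertical translation. Surrounding data force $F$ to be injective, so the images of the pieces cannot overlap. Pieces with pins and notches then encode graph colouring.

Several tools are classical. The use of quasiregular maps for planar equations is described in [1,2]. The weakly closed inequality (3) below, and the replacement of anisotropic media by scalar ones, come from homogenization [16]. Filling a region with pyramid functions is standard for differential inclusions [4]. The coated discs are those of Hashin and Shtrikman [10], and the passage from integer differences to colourings follows Tutte [17].

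Section 2 formulates the problem and states the results. Section 3 studies the map $F$, and Section 4 transfers constructions for the homogeneous equation to (1). Sections 5 and 6 treat point values and differences. The paper ends with some remarks and an appendix of known results.

## 2. Problem formulation and main results

Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $f\in L^\infty(\Omega)$ be nonzero, and let $0<\lambda<\Lambda$. Let $\mathcal A$ be the set of measurable functions with $\lambda\le a\le\Lambda$. Let $\mathcal M\supset\mathcal A$ be the set of measurable symmetric matrix fields with $\lambda I\le A\le\Lambda I$. For $A\in\mathcal M$, the solution $u(A)\in H^1_0(\Omega)$ of (1) is continuous in $\Omega$.

A *data set* consists of functionals $\mu_1,\dots,\mu_M$ and rational numbers $z_1,\dots,z_M$. We consider *point values* $\mu_i(u)=u(x_i)$ and *differences* $\mu_i(u)=u(x_i)-u(x_i')$, at rational points of $\Omega$. Put

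$$\operatorname{res}(A)=\max_i|\mu_i(u(A))-z_i|,\qquad J(a)=\sum_i|\mu_i(u(a))-z_i|^2 .$$

The *fitting problem* is to distinguish between two cases:

- **(Y)** $\operatorname{res}(a)=0$ for some $a\in\mathcal A$;
- **(N)** $\operatorname{res}(A)>M^{-4}$ for every $A\in\mathcal M$.

The data set is the only input. No computability assumption on $\Omega,f,\lambda,\Lambda$ is needed, because our reductions use only finitely many rational constants depending on them.

**Theorem 2.1.** *If $\Lambda/\lambda\ge10^5$, the fitting problem for point values is NP-hard.*

**Theorem 2.2.** *For all $\lambda<\Lambda$, the fitting problem for differences is NP-hard. This remains true if the coefficient in (Y) is required to take values in a prescribed subinterval of $[\lambda,\Lambda]$ of positive length.*

In both theorems, all numerators and denominators in the data are bounded by a polynomial in $M$. The hardness is therefore not caused by exponential precision. Since (N) covers matrix coefficients, it also survives relaxation by homogenization.

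**Corollary 2.3.** *Consider point values with $\Lambda/\lambda\ge10^5$, or differences with $\lambda<\Lambda$. Then:*

*(a) Unless P = NP, no polynomial-time algorithm computes $\inf_{\mathcal A}J$ within any multiplicative factor, or within the additive error $M^{-8}/3$.*

*(b) There are $c>0$ and data sets with arbitrarily large $M$ for which $\{a\in\mathcal A:\operatorname{res}(a)=0\}$ meets at least $2^{cM}$ connected components of $\{a\in\mathcal A:\operatorname{res}(a)\le M^{-4}\}$ in the $L^1$ topology.*

Part (b) needs no hypothesis from complexity theory. It shows that the exact solutions cannot be the minimizers of a convex problem, even after a continuous change of parameter.

## 3. Potentials and stream functions

We identify $\mathbb R^2$ with $\mathbb C$ and write $X^\perp=(-X_2,X_1)$ and $W_R=[-R,R]^2$. A *cell* is a closed unit square with integer vertices.

Suppose that $\lambda I\le A\le\Lambda I$ and $\nabla\cdot(A\nabla v)=0$ in a simply connected open set. The flux $\sigma=A\nabla v$ has a stream function $\psi$, defined by $\nabla\psi=\sigma^\perp$. We call $F=(v,\psi)$ a *solution pair*. Since $\det DF=\sigma\cdot\nabla v$ and $(A-\lambda I)(\Lambda I-A)\ge0$, we have

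$$|\nabla\psi|^2+\lambda\Lambda|\nabla v|^2\le(\lambda+\Lambda)\det DF. \tag{3}$$

Equivalently, $\sigma$ lies in the closed disc with diameter $[\lambda\nabla v,\Lambda\nabla v]$. In particular, $|\nabla\psi|\le\Lambda|\nabla v|$. Maps satisfying (3) are always understood to be continuous and in $H^1_{\rm loc}$.

**Lemma 3.1.** *(a) Let $(v_n,\psi_n)$ be solution pairs on an open rectangle, with $v_n$ uniformly bounded and $\psi_n$ vanishing at a fixed point. Then a subsequence converges locally uniformly to a map satisfying (3).*

*(b) Let $F=(v,\psi)$ satisfy (3) near a closed axis-parallel rectangle $B$, and let $v=y_1$ on $\partial B$. Then $F$ is injective in the interior of $B$.*

**Proof.** (a) The function $\psi_n$ solves the equation with coefficient $A_n/\det A_n$. Lemma A.1(b) bounds $\nabla v_n$, hence $\nabla\psi_n$, in $L^2_{\rm loc}$, and then gives local equicontinuity of both components. Inequality (3) passes to the limit, because its left side is convex and the Jacobian is weakly continuous in the sense of distributions.

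(b) By Lemma A.2(a) and the argument principle, $F$ is open, and a point outside $F(\partial B)$ has no more preimages in $B$ than the winding number of $F|_{\partial B}$ about it. The curve $F|_{\partial B}$ consists of two graphs over the first axis and two arcs contained in vertical lines. So its image has empty interior, and its winding numbers are at most one. If two interior points had the same image, an open set of points would have two preimages. This is impossible. ∎

We next construct solution pairs with scalar coefficients. A *piecewise affine* map is continuous and has locally finitely many polygonal pieces. We call such a map $F=(w,\psi)$ *realizable* if on each piece there are $\lambda\le\lambda'<\Lambda'\le\Lambda$ with

$$\big|\nabla\psi\pm\sqrt{\lambda'\Lambda'}\,\nabla w\big|^2<(\lambda'+\Lambda')\det DF\quad\text{for both signs}. \tag{4}$$

This condition on $DF$ is open and invariant under positive scaling. It holds whenever $\nabla\psi=b(\nabla w)^\perp\ne0$ with $\lambda<b<\Lambda$.

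**Lemma 3.2.** *Let $F=(w,\psi)$ be affine and realizable on a polygon $\Pi$, and let $Y$ be a finite set of interior points. There are a Lipschitz map $F^*=(w^*,\psi^*)$ and a function $b$ with finitely many values, all in $(\lambda,\Lambda)$, such that*

$$F^*=F\ \text{on }\partial\Pi,\qquad w^*=w\ \text{on }Y,\qquad \nabla\psi^*=b(\nabla w^*)^\perp\ \text{a.e.}$$

*Near each point of $Y$, $b$ is constant and $w^*$ is affine and nonconstant.*

**Proof.** Put $E=\nabla w$ and $H=\nabla\psi$. If $E\cdot H=0$, then (4) gives $H=bE^\perp$ with $\lambda'<b<\Lambda'$, and we take $F^*=F$.

Otherwise choose $m=\pm\sqrt{\lambda'\Lambda'}$ with $m\,E\cdot H>0$, and set $V=H+mE$. The point $E$ lies strictly inside the circle $\{X:X\cdot(V-mX)=0\}$. By (4), it also lies in the open half-plane $\{X:(\lambda'+\Lambda')\det(X,V)>|V|^2\}$. Hence $E$ is interior to a triangle whose vertices $X_1,X_2,X_3$ lie on the circle and in the half-plane. At these vertices,

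$$V-mX_i=b_iX_i^\perp,\qquad(\lambda'+\Lambda')b_i>b_i^2+m^2 ,$$

so that $\lambda'<b_i<\Lambda'$.

The function $\phi(y)=\min_i\{1+(X_i-E)\cdot y\}$ is positive on a bounded triangle $\Delta$. Adding $(\phi,-m\phi)$ to $F$ on $\Delta$ preserves the boundary values and produces the gradients $(X_i,b_iX_i^\perp)$. The same works on $-\Delta$ with $-\phi(-y)$, and on translated and rescaled copies.

Translates of $\pm\Delta$ tile the plane, and the tiling can be refined dyadically. Make the replacement on all maximal triangles of these tilings that lie in $\Pi$. They cover $\Pi$ up to a null set. This proves the lemma when $Y$ is empty.

For $y\in Y$, make a preliminary modification. Fix a piecewise affine cutoff $\vartheta$ that equals one near $y$ and is supported in a small neighbourhood of $y$. Make the above replacement on a tiny copy of $\Delta$ inside $\{\vartheta=1\}$, placed so that $y$ is interior to one of its three pieces. Restore the value $w(y)$ by subtracting a multiple of $\vartheta$ from the first component. This multiple tends to zero with the size of the copy, so the new map is realizable if the copy is small enough. Now apply the case $Y=\emptyset$ to its remaining pieces. ∎

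## 4. Localization

The function $u(1)$ is nonzero and locally of class $C^{1,3/4}$. So there is a rational point $x_0$ at which neither it nor its gradient vanishes. Choose $a_0$ close to $\sqrt{\lambda\Lambda}$ with $u(1)(x_0)/a_0$ rational, and divide (1) by $a_0$. After this normalization,

$$\lambda<1<\Lambda,\qquad c_0:=u_0(x_0)\in\mathbb Q,\qquad\nabla u_0(x_0)\ne0,\qquad\text{where }u_0=u(1).$$

Under the hypothesis of Theorem 2.1 we can also arrange that $\lambda<1/300$ and $\Lambda>300$.

Choose $\beta\in\mathbb Q+\mathrm i\mathbb Q$ such that $\nabla u_0(x_0)\cdot(\beta y)=\operatorname{Re}(\zeta_0y)$ with $\zeta_0$ close to one. By openness of (4), there is then a realizable map $F_0$ equal to $y$ on $W_3$ and to $\zeta_0y$ outside $W_4$.

For a large even integer $R$, set

$$h=R^{-6},\qquad x=x_0+h\beta y,\qquad v_A(y)=h^{-1}\big(u(A)(x)-c_0\big).$$

With $A$ expressed in the new coordinates, we have on $W_{4R}$

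$$|v_A|\le CR^6,\qquad|\nabla\cdot(A\nabla v_A)|\le Ch. \tag{5}$$

Throughout, constants are independent of $R$ and of the instance being encoded. We shall describe data as values or differences of $v_A$. All our data sets have $M\ge R^2$. Thus $\operatorname{res}(A)\le M^{-4}$ implies that $v_A$ matches its data within $R^{-2}$.

A *pattern* is a realizable map on $[0,1]^2$ together with a finite set of interior points near which the map is affine. A continuous map $F$ and a finite set $Y$ are *built from* a family of patterns if, for each $q\in\mathbb Z^2$, the restrictions of $F(q+\cdot)-q$ and $Y-q$ to $[0,1]^2$ form a pattern of that family.

**Proposition 4.1.** *Fix a finite family of patterns. For sufficiently large $R$ the following holds. Let $F=(w,\psi)$ and $Y\subset W_{2R}$ be built from this family, and let $F$ be the identity outside $W_R$. Then there is $a\in\mathcal A$ with $v_a=w$ on $Y$.*

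*Moreover, $a$ has a solution pair $(w^*,\psi^*)$ that equals $F$ on the edges of the cells of $W_{3R}$ and satisfies*

$$|v_a-w^*|\le CR^{-1/4}\quad\text{on }W_{3R}. \tag{6}$$

**Proof.** Replace $F$ outside $W_{3R}$ by $RF_0(y/R)$. Apply Lemma 3.2 once to each pattern and once to $F_0$. We obtain a scalar coefficient $b$ and a Lipschitz solution $w^*$, with $b=1$ and $w^*=\operatorname{Re}(\zeta_0y)$ outside $W_{4R}$.

Because there are finitely many patterns, there is a fixed $r>0$ with the following property. The discs $B(y^i,2r)$, $y^i\in Y$, are disjoint and interior to cells, and on each of them

$$b=b_i\in[\lambda+r,\Lambda-r],\qquad\nabla w^*=E_i,\qquad|E_i|\ge r .$$

Fix a small $t>0$. Given $\xi\in[-1,1]^Y$, put $c_i=y^i+\xi_irE_i/(4|E_i|)$. Modify $w^*$ and $b$ near $c_i$ as follows:

| Region | Term added to $w^*$ | New value of $b$ |
|---|---|---|
| $r/2\le\lvert y-c_i\rvert\le r$ | $t\big(1-r^2/\lvert y-c_i\rvert^2\big)E_i\cdot(y-c_i)$ | $\dfrac{b_i}{1+2t}$ |
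| $\lvert y-c_i\rvert<r/2$ | $-3t\,E_i\cdot(y-c_i)$ | $\dfrac{b_i(1+5t)}{(1+2t)(1-3t)}$ |

The potential and the normal flux are continuous across both circles. The result is therefore a solution $w^*_\xi$ for a coefficient $b_\xi$ with values in $[\lambda,\Lambda]$, and

$$w_\xi^*(y^i)=w(y^i)+\kappa_i\xi_i,\qquad\kappa_i=\tfrac34tr|E_i|\ge\tfrac34tr^2 .$$

Define $a_\xi(x)=b_\xi(y)$, and set

$$u_{\rm aff}=c_0+h\operatorname{Re}(\zeta_0y),\qquad U=u_0-u_{\rm aff}+c_0+hw_\xi^*\in H^1_0(\Omega).$$

Then

$$-\nabla\cdot\big(a_\xi\nabla(u(a_\xi)-U)\big)=\nabla\cdot\big((a_\xi-1)\nabla(u_0-u_{\rm aff})\big).$$

The field on the right is supported in a set of diameter $ChR$ and is bounded by $C(hR)^{3/4}$. Its $L^4$ norm is thus at most $C(hR)^{5/4}$, and Lemma A.1(a) gives the same bound for $\|u(a_\xi)-U\|_\infty$. Also $|u_0-u_{\rm aff}|\le C(hR)^{7/4}$ for $y\in W_{4R}$. Dividing by $h$ proves (6) for every $\xi$.

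Consequently,

$$v_{a_\xi}(y^i)=w(y^i)+\kappa_i\xi_i+e_i(\xi),\qquad|e_i(\xi)|\le CR^{-1/4}.$$

The functions $e_i$ are continuous. Indeed, $L^1$ convergence in $\mathcal A$ implies $H^1$ convergence of the states, and hence locally uniform convergence by Lemma A.1(b). For large $R$, the map $\xi\mapsto(-e_i(\xi)/\kappa_i)_i$ sends $[-1,1]^Y$ into itself. A Brouwer fixed point gives the required coefficient. ∎

The next result goes in the opposite direction, from samples to solution pairs.

**Proposition 4.2.** *Let $D\ge1$ and $0<\varepsilon\le1$. There is $\delta>0$ such that the following holds for sufficiently large $R$.*

*Let $\Gamma\subset W_{2R}$ be a union of cells that contains $W_{2R}\setminus W_R$, and let each component of $W_{2R}\setminus\Gamma$ have diameter at most $D$. Let $z:\Gamma\to\mathbb R$ be $D$-Lipschitz on each cell, with $|z-y_1|\le D$. Suppose that $A\in\mathcal M$, $c\in\mathbb R$, and $|v_A-c-z|\le\delta$ on a $\delta$-dense subset of each cell of $\Gamma$.*

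*Let $v$ solve $\nabla\cdot(A\nabla v)=0$ in $W_{3R/2}$ with boundary values $v_A-c$. Then on $W_{3R/2}$,*

$$|v-(v_A-c)|\le CR^{-4},\qquad|v-y_1|\le C,\qquad|v-z|\le\varepsilon\ \text{on }\Gamma,$$

*where $C$ does not depend on $\varepsilon$.*

**Proof.** Put $\tilde v=v_A-c$ and $m=|\tilde v-y_1|$. By (5) and the hypothesis at one sample point, $m\le CR^6$ on $W_{2R}$. For $y\in\Gamma\cap W_{2R-1}$, comparison with a nearby sample point and Lemma A.1(b) give

$$|\tilde v(y)-z(y)|\le C\delta^\gamma\Big(1+\sup_{B(y,1)}m\Big). \tag{7}$$

On a component $O$ of $W_{2R}\setminus\Gamma$, the maximum principle gives $\sup_Om\le\sup_{\partial O}m+C$, and $\partial O\subset\Gamma$. Hence the suprema $m_k$ of $m$ over $W_{2R-k(D+1)}$ satisfy

$$m_{k+1}\le C+C\delta^\gamma m_k .$$

For small $\delta$, it follows that $m_k\le C+C2^{-k}R^6$. Taking $k=\lfloor R/(4D+4)\rfloor$ shows that $m\le C$ on $W_{7R/4}$ when $R$ is large.

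Now (7) gives $|\tilde v-z|\le C\delta^\gamma$ on $\Gamma\cap W_{3R/2}$. Finally, $|v-\tilde v|\le ChR^2$ by (5) and the rescaled form of Lemma A.1(a). ∎

**Remark 4.3.** The coefficient in Proposition 4.1 has infinitely many pieces, but this is inessential. In Lemma 3.2, each dyadic generation of triangles has bounded total perimeter, and the generations after the $k$th have total area $O(2^{-k})$. Averaging $a$ over pixels of small side $s\le h^2$ therefore changes it by $O(s^{1/2})$ in $L^1$. By the gradient bound in Lemma A.1(b), Hölder's inequality and Lemma A.1(a), the state changes uniformly by $O(s^\theta)$ for some $\theta>0$. Thus our instances of (Y) are also fitted within $M^{-5}$ by pixel coefficients on a grid of polynomial size.

## 5. Point values

In this section $\lambda<1/300$ and $\Lambda>300$. We first show that suitable values of the potential nearly determine the stream function.

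**Lemma 5.1.** *Let $s\in\{1,2\}$ and $\eta>0$. There is a piecewise affine function $\varphi_s$ on $Z=[0,1]^2$, with rational coefficients and zero boundary values, such that:*

*(a) the map $(sy_1+\varphi_s,\,y_2)$ is realizable;*

*(b) if $(sy_1+\varphi_s,\,\psi)$ satisfies (3) on $Z$, then $\operatorname{osc}_Z(\psi-y_2)\le\eta$.*

**Proof.** Choose rationals $1/\Lambda<s_n^-<s<s_n^+<1/\lambda$ with $s_n^-\to1/\Lambda$ and $s_n^+\to1/\lambda$. Choose positive rationals $\epsilon_n\to0$ so small that (4) holds for $\nabla\psi=e_2$ and each of the four vectors $\nabla w=(s_n^\pm,\pm\epsilon_n)$.

The function

$$\phi_n(y)=\big(1+\min\{(s_n^+-s)y_1,\,(s_n^--s)y_1\}-\epsilon_n|y_2|\big)_+$$

is supported in a kite. Let $\varphi^{(n)}$ be a finite sum of copies $\rho\,\phi_n((y-c)/\rho)$, with rational $\rho$ and $c$, whose supports are disjoint and cover all of $Z$ except an area $1/n$. Then (a) holds.

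Let $\psi_n$ be any function as in (b) for $\varphi^{(n)}$, and let $\sigma_n^\perp=\nabla\psi_n$. The fields $\sigma_n$ are uniformly bounded and divergence free. Therefore

$$\int_Z(\sigma_n-e_1)\cdot\nabla\varphi^{(n)}=0. \tag{8}$$

Where the slope is $s_n^+$, inequality (3) places $\sigma_n$ within $o(1)$ of the disc with diameter $[e_1,(\Lambda/\lambda)e_1]$. On that disc, $(\sigma-e_1)\cdot e_1\ge c|\sigma-e_1|^2$. In the same region, $\nabla\varphi^{(n)}=(1/\lambda-s)e_1+o(1)$.

Where the slope is $s_n^-$, the limiting disc has diameter $[(\lambda/\Lambda)e_1,e_1]$, and both signs are reversed. So on all the kites the integrand in (8) is at least $c|\sigma_n-e_1|^2-o(1)$.

It follows that $\sigma_n\to e_1$ in $L^2(Z)$. The functions $\psi_n-y_2$ are uniformly Lipschitz, so their oscillation tends to zero. Since $\psi_n$ was arbitrary, (b) holds for large $n$. ∎

**Proof of Theorem 2.1.** *Step 1: a problem on a grid.* Label each edge $e=(P,Q)$ of the $n\times n$ grid graph by one of the sets

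$$S_e=\{0\},\qquad S_e=\{\pm1,\pm2\},\qquad S_e=\{0,\pm1,\pm2\}.$$

The *grid problem* asks for integers $j_P$ with $j_P-j_Q\in S_e$ on every edge. Reducing a solution modulo three gives a solution with values in $\{-1,0,1\}$.

This problem is NP-hard. Given a planar graph, draw it in a grid as in Lemma A.3. Label one grid edge of each vertical segment by $\{\pm1,\pm2\}$, and all other grid edges of the drawing by $\{0\}$. Give the unused grid edges the third label. A solution then exists exactly when the graph is three-colourable. By padding with edges of the third kind, we may take $n$ as large as we like.

*Step 2: the data.* Put $L=20\lceil\Lambda\rceil$ and $R=100Ln$. To the node $P=(p,q)$ assign the point and the rectangle

$$o_P=\big(20(p+q),\,4L(p-q)\big),\qquad o_P+[0,9]\times[-3L,3L].$$

Orient each edge $e=(P,Q)$ so that $o_Q=o_P+(20,\pm4L)$. *Local coordinates* for $e$ have their origin at $o_P+(0,\pm2L)$. In these coordinates, the rectangles of $P$ and $Q$ contain $[0,9]\times[-L,L]$ and $[20,29]\times[-L,L]$, respectively. For every edge, make two changes:

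- attach to the rectangle of $P$ the *pin* $[9,15]\times[0,1]$;
- remove from the rectangle of $Q$ the *notches* $[20,27)\times(5j-1,5j+2)$, for $j\in S_e$.

We call the resulting sets *pieces* and denote them by the names of their nodes. Each piece is a connected union of at most $100L$ cells.

The *hole* $O_e$ is the rectangle $(9,27)\times(-20,20)$ with the pieces removed. Set $\Gamma=W_{2R}\setminus\bigcup_eO_e$.

Take $\varphi_1,\varphi_2$ from Lemma 5.1 with $\eta=1/(1000L)$, and extend them periodically. In local coordinates, define

$$z=\begin{cases}2y_1-9+\varphi_2&\text{on the pins},\\ y_1+\varphi_1&\text{on the rest of the pieces},\\ y_1&\text{on the rest of }\Gamma.\end{cases}$$

Here and below, the first coordinate of a map, and hence $z$, is translated along with $y_1$ when the origin changes. The hypotheses of Proposition 4.2 on $\Gamma$ and $z$ hold with a fixed $D$.

The data are $v_A(y)=z(y)$ for $y\in Y=(\Sigma+\mathbb Z^2)\cap\Gamma$. The finite rational set $\Sigma\subset(0,1)^2$ will be chosen in Step 5.

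*Step 3: a solution of the grid problem gives a realizable map.* Let $j_P\in\{-1,0,1\}$ be a solution, and put $t_P=5j_P$.

Let $\chi_1$ be the trapezoidal function equal to one on $[0,15]$ and to zero outside $[-5,20]$. Let $\chi_2$ be the trapezoidal function equal to one on $[-3L,3L]$ and to zero outside $[-4L,4L]$. Set

$$\chi(y)=\min\{\chi_1(y_1),\chi_2(y_2)\},\qquad\tau=\sum_Pt_P\,\chi(\cdot-o_P),\qquad\psi=y_2+\tau .$$

At most two terms of the sum are nonzero at any point, and they come from adjacent columns. Hence

$$|\tau|\le5,\qquad|\partial_1\tau|\le2,\qquad|\partial_2\tau|\le\tfrac12,\qquad\tau=t_P\ \text{on }P .$$

On the rectangle $[9,27]\times[-L,L]$ of each edge, $\tau$ depends only on $y_1$. It equals $t_Q$ there when $y_1\ge20$.

Next we push each pin into a notch. Define

$$\omega(y)=\big(\min\{y_1-9,\ (27-y_1)/2,\ 6(y_2+1),\ 6(2-y_2)\}\big)_+ ,$$

and, in local coordinates, $\omega_e(y)=\omega\big(y_1,\,y_2+\tau(y)-t_P\big)$.

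This function vanishes outside $(9,27)\times(-11,12)$ and equals $y_1-9$ on the pin. For $y_1\ge20$, it vanishes outside the notch with index $j_P-j_Q\in S_e$.

Let $w$ be $y_1+\sum_e\omega_e$, with $\varphi_2$ added on the pins and $\varphi_1$ added on the rest of the pieces. Then $w=z$ on $\Gamma$, and $F=(w,\psi)$ is the identity outside $W_R$.

On the pieces, $F$ is realizable by Lemma 5.1(a). Elsewhere we check (4) with $\lambda'=1/300$ and $\Lambda'=300$, by bounding

$$\max_\pm|\nabla\psi\pm\nabla w|^2/\det DF .$$

Where all $\omega_e$ vanish, this ratio is at most $2(3^2+1.5^2)<23$. Where $\omega_e>0$, we have

$$\nabla\psi=(p,1),\quad|p|\le2,\qquad\nabla w=(1+\partial_1\omega)e_1+\partial_2\omega\,\nabla\psi,\qquad\det DF=1+\partial_1\omega .$$

The possible values of $\nabla\omega$ are $(1,0)$, $(-\frac12,0)$ and $(0,\pm6)$. They give ratios at most $8.5$, $14.5$ and $15^2+7^2=274$, respectively. Thus $F$ is realizable.

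Over all instances and all their solutions, only finitely many maps $F(q+\cdot)-q$ occur on $[0,1]^2$, for $q\in\mathbb Z^2$.

*Step 4: approximate data force the pins into notches.* We claim that there is $\varepsilon>0$, independent of the instance, with the following property. Let $(v,\psi)$ be a solution pair on $W_{3R/2}$ with $|v-y_1|\le C$ and with $|v-z|\le\varepsilon$ on $\Gamma$, where $C$ is the constant of Proposition 4.2. Put $t_P=(\psi-y_2)(o_P)$. Then every edge $e=(P,Q)$ has an index $j_e\in S_e$ with

$$|t_P-t_Q-5j_e|<5/4. \tag{9}$$

Suppose not. Take counterexamples with $\varepsilon\to0$, and use local coordinates for an offending edge. Only finitely many configurations of $\Gamma$ and $z$ occur in $W_{10L}$, which contains $P$ and $Q$. By Lemma 3.1(a), we obtain a limit $F=(v,\psi)$ that satisfies (3), has $v=z$ on $\Gamma$, and violates (9).

Summing Lemma 5.1(b) along chains of cells gives

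$$|\psi-y_2-t_P|\le0.1\ \text{on }P,\qquad|\psi-y_2-t_Q|\le0.1\ \text{on }Q. \tag{10}$$

On $(9,20)\times(20,L)$ we have $v=y_1$, so $|\nabla\psi|\le\Lambda$. This rectangle joins $P$ to $Q$. Hence $t:=t_P-t_Q$ satisfies

$$|t|\le11\Lambda+0.2<L-20 .$$

The functions $\varphi_s$ vanish on cell edges, so $v=y_1$ on the boundary of $[8,28]\times[-L,L]$. By Lemma 3.1(b), $F$ is injective inside this rectangle.

Now $v=21$ on both of the disjoint sets

$$T=\{15\}\times[0,1],\qquad T'=Q\cap\big(\{21\}\times[1-L,L-1]\big).$$

Therefore $\psi(T)$ and $\psi(T')$ are disjoint. By (10) and the intermediate value theorem, $\psi(T)-t_Q$ contains $[t+0.1,\,t+0.9]$. Likewise, $\psi(T')-t_Q$ contains every point of $[2-L,L-2]$ outside the intervals

$$(5j-1.1,\ 5j+2.1),\qquad j\in S_e .$$

These intervals are disjoint, so one of them contains $[t+0.1,\,t+0.9]$. This gives $|t-5j|<1.2$, a contradiction. The claim follows.

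*Step 5: conclusion.* Take $\delta$ from Proposition 4.2 for this $\varepsilon$. Choose $\Sigma$ rational and $\delta$-dense in $[0,1]^2$, avoiding the edges of the finitely many piecewise affine maps from Step 3. The data set can be written down in polynomial time, and $R^2\le M\le CR^2$.

If the grid problem is solvable, Step 3 and Proposition 4.1 give (Y).

Conversely, suppose that $\operatorname{res}(A)\le M^{-4}$ for some $A\in\mathcal M$. For large $n$, Proposition 4.2 applies with $c=0$, and Step 4 gives integers $j_e\in S_e$. Around any square of the grid graph, the signed sum of the four numbers $t_P-t_Q$ is zero. By (9), the signed sum of the $j_e$ has absolute value less than one, so it is also zero. Hence $j_e=j_P-j_Q$ for some integers $j_P$, and the grid problem is solvable. An unsolvable instance therefore gives (N). ∎

## 6. Differences of point values

A measured difference can copy an unknown value to a distant place. This lets us replace the pins by a construction that works at every contrast.

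For an integer $\ell\ge1$, put $I_\pm=[-\ell,\ell]\times\{\pm\frac12\}$.

**Lemma 6.1.** *There is $\ell$, depending only on $\lambda$ and $\Lambda$, with the following property. For every integer $\rho\ge4\ell$ there is $0<\varepsilon\le1$ such that no solution pair $(v,\psi)$ on $W_{\rho+2}$ satisfies both of the following:*

*(a) $|v-y_1|\le\varepsilon$ outside the interior of $W_\rho$;*

*(b) $v$ has oscillation at most $\varepsilon$ on an $\varepsilon$-dense subset of $I_+\cup I_-$.*

**Proof.** Choose $\ell$ with $\eta_K(1/\ell)<1$, where $\eta_K$ is as in Lemma A.2(b). Suppose that no $\varepsilon$ works. The maximum principle and Lemma 3.1 then give a map $F=(v,\psi)$ that satisfies (3), is injective in the interior of $W_{\rho+1}$, and has $v$ constant on $I_+\cup I_-$.

The images $F(I_\pm)$ are disjoint segments of one vertical line. Let $o_\pm$ be the midpoints of $I_\pm$. One endpoint $q$ of $I_+$ is mapped between $F(o_+)$ and $F(o_-)$. Hence

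$$0<|F(q)-F(o_+)|\le|F(o_-)-F(o_+)|\le\eta_K(1/\ell)\,|F(q)-F(o_+)|,$$

which is impossible. ∎

**Lemma 6.2.** *Let $\mathcal K\subset(\mathbb C\setminus\{0\})\times\mathbb R$ be compact. There is an integer $\rho\ge4\ell$ such that, for each $(\zeta,c)\in\mathcal K$, some realizable map equals $\zeta y+c$ on $W_{\ell+1}$ and $y$ outside $W_\rho$.*

**Proof.** Fix a small $\epsilon>0$. Take a smooth, compactly supported cutoff $\theta(r)$ that equals one for $r\le2\ell+4$ and has $r|\theta'(r)|\le\epsilon$. Take another, $\vartheta(r)$, that equals one on the support of $\theta$ and has $|\vartheta'|\le\epsilon$. With the principal logarithm, set

$$G(y)=y\exp\big(\theta(|y|)\log\zeta\big)+c\,\vartheta(|y|).$$

At each point, $DG$ differs from a nonzero conformal matrix by a relative error $O(\epsilon)$, uniformly on $\mathcal K$. Conformal matrices correspond to $b=1$ and satisfy (4). So $DG$ satisfies (4) when $\epsilon$ is small. The same is true of the piecewise affine interpolant of $G$ on a sufficiently fine uniform triangulation. ∎

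**Proof of Theorem 2.2.** If a subinterval is prescribed, choose $a_0$ in its interior, and use its endpoints as the bounds in the definition of realizability, in Lemmas 3.2 and 6.2, and in Proposition 4.1. Lemma 6.1 and Proposition 4.2 keep the bounds $\lambda,\Lambda$.

We reduce from three-colourability of a graph with vertices $1,\dots,n$. Isolated vertices may be added to make $n$ large.

*Constants.* Let $\rho_0$ be given by Lemma 6.2 for $\{1\}\times\{0,1,2\}$. Put

$$T_1=\{t:|t|\le\rho_0+2,\ \operatorname{dist}(t,\{0,1,2\})\ge\tfrac14\},\qquad T_2=[-\tfrac12,\tfrac12].$$

Let $\rho$ be given by Lemma 6.2 for the compact set of pairs $(-\mathrm id,c)$, with $d,c$ real, $\frac14\le|d|\le\rho_0+4$ and $|c|\le\rho_0+4$. Take $\varepsilon$ from Lemma 6.1 for this $\rho$.

Choose finite rational $\varepsilon/10$-dense subsets of $T_1$ and $T_2$. A *test* is a triple of one of two kinds:

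- $(i,0,t)$, with $i$ a vertex and $t$ in the first subset;
- $(i,k,t)$, with $ik$ an edge and $t$ in the second subset.

*Data.* Assign a hole $o+\operatorname{int}W_{\rho_0}$ to each vertex and a hole $o+\operatorname{int}W_\rho$ to each test. The centres $o$ are lattice points, and the holes are at mutual distance at least four. They fit in $W_R$ with $R$ of the order of the square root of their number.

Let $\Gamma$ be the rest of $W_{2R}$, and let $z=y_1$. Take $\delta\le\varepsilon/10$ from Proposition 4.2 for the accuracy $\varepsilon/10$. Sample $\Gamma$ by a periodic rational set that is $\delta$-dense in each cell and avoids cell edges. Call one sample point $p^0$. In the hole of vertex $i$, put $p^i=o+(\frac12,\frac12)$. In each test hole, sample $o+I_\pm$ by a translate of a fixed finite rational $\varepsilon$-dense set that avoids cell edges.

Prescribe

$$\begin{aligned}v_A(y)-v_A(p^0)&=y_1-p^0_1&&\text{at the other samples of }\Gamma,\\ v_A(y)-v_A(p^i)&=o_1-p^i_1&&\text{at the samples of }o+I_+\text{ in the test }(i,k,t),\\ v_A(y)-v_A(p^k)&=o_1-p^k_1+t&&\text{at the samples of }o+I_-\text{ in the test }(i,k,t).\end{aligned}$$

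These data can be written down in polynomial time, and $R^2\le M\le CR^2$.

*A colouring gives (Y).* Let $\xi_i\in\{0,1,2\}$ be a colouring, and set $\xi_0=0$. In the hole of vertex $i$, use the map of Lemma 6.2 with $(\zeta,c)=(1,\xi_i)$. In the hole of a test $(i,k,t)$, use

$$\zeta=-\mathrm i(\xi_i-\xi_k-t),\qquad c=(\xi_i+\xi_k+t)/2 .$$

Translate each map to its hole, and use the identity on $\Gamma$. The first component then equals $p^i_1+\xi_i$ at $p^i$, equals $o_1+\xi_i$ on $o+I_+$, and equals $o_1+\xi_k+t$ on $o+I_-$. So it matches all the data. Only finitely many patterns occur, and Proposition 4.1 gives (Y).

*A small residual gives a colouring.* Suppose that $\operatorname{res}(A)\le M^{-4}$. For large $n$, all data then hold within $\delta$. Put

$$c=v_A(p^0)-p^0_1,\qquad\xi_i=v_A(p^i)-c-p^i_1 .$$

Take $v$ from Proposition 4.2, with $R$ so large that $|v-(v_A-c)|\le\varepsilon/10$. The maximum principle in the vertex holes gives $|\xi_i|\le\rho_0+1$.

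If $|\xi_i-\xi_k-t|\le\varepsilon/10$ for some test, then $v$ oscillates by at most $\varepsilon$ on the samples in its hole. This contradicts Lemma 6.1. Therefore $\xi_i\notin T_1$ for every vertex, and $\xi_i-\xi_k\notin T_2$ for every edge.

Each $\xi_i$ is thus at distance less than $\frac14$ from an element of $\{0,1,2\}$, and adjacent vertices receive different elements. The graph is three-colourable. ∎

**Proof of Corollary 2.3.** (a) The infimum is zero in case (Y) and at least $M^{-8}$ in case (N).

(b) For differences, use the graph with $n$ vertices and no edges, so that $M\le Cn$. Each $\xi_i$ depends continuously on $a\in L^1$. Its nearest colour is therefore locally constant on $\{\operatorname{res}\le M^{-4}\}$. All $3^n$ colourings are attained by exact solutions.

For point values, give every grid edge the label $\{0,\pm1,\pm2\}$, so that $M\le Cn^2$. The function $v$ of Proposition 4.2 depends continuously on $a$ in $H^1$. By Lemma A.1(b), its stream function depends continuously on $a$ locally uniformly, up to an additive constant. Hence the integers $j_e$ in (9) are locally constant on $\{\operatorname{res}\le M^{-4}\}$.

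Now take the exact solution constructed from an assignment $j_P\in\{-1,0,1\}$. By (6) and Proposition 4.2, $v-w^*$ is a solution of the homogeneous equation of size $O(R^{-1/4})$. By Lemma A.1(b), its stream function $\psi-\psi^*$ has oscillation $O(R^{-1/4})$ on squares of fixed size. So $j_e=j_P-j_Q$ for large $n$. At least $3^{n^2-1}$ different families $(j_e)$ arise in this way. ∎

## 7. Concluding remarks

Complete knowledge of the state makes the identification problem for (1) convex. With finitely many point values and $\Lambda/\lambda\ge10^5$, or with differences and any contrast, the planar problem is NP-hard. The interpolation step that precedes the use of (2) therefore cannot, unless P = NP, be replaced by an efficient procedure that always fits consistent measurements to the accuracy considered here.

These are worst-case results. The measurement points are chosen by the reduction and lie in a small part of the domain, and no smoothness bound is imposed on the coefficient. The theorems do not conflict with results for smooth coefficients and well-distributed measurements.

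We have not optimized the constant $10^5$. We do not know whether Theorem 2.1 holds at every contrast. Our proofs also leave open higher dimensions, and the output least-squares problem with data given on all of $\Omega$.

## Appendix

The following known results were used.

**Lemma A.1** ([6, Chapter 8], [13]). *Let $A$ be a symmetric measurable matrix field in the plane with fixed ellipticity bounds.*

*(a) Let $O$ be bounded and open, let $q>2$, and let $w\in H^1(O)\cap C(\overline O)$ solve $-\nabla\cdot(A\nabla w)=g+\nabla\cdot G$. Then*

$$\sup_O|w|\le\sup_{\partial O}|w|+C(\|g\|_\infty+\|G\|_{L^q}),$$

*where $C$ depends only on $q$, $|O|$ and the ellipticity bounds. For $w\in H^1_0(O)$, the estimate holds without the boundary term and without the continuity assumption.*

*(b) There are $\gamma\in(0,1)$, $p>2$ and $C$, depending only on the ellipticity bounds, such that every solution of $-\nabla\cdot(A\nabla w)=g$ in the unit disc $B_1$ satisfies*

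$$\|w\|_{C^\gamma(\overline{B_{1/2}})}+\|\nabla w\|_{L^p(B_{1/2})}\le C\big(\|w\|_{L^2(B_1)}+\|g\|_\infty\big).$$

**Lemma A.2** ([2, Sections 5.5 and 3.6]). *A map $F$ satisfying (3) on a domain is $K$-quasiregular, with $K$ depending only on $\lambda$ and $\Lambda$. Consequently:*

*(a) $F$ is an orientation-preserving homeomorphism followed by a holomorphic function.*

*(b) There is an increasing homeomorphism $\eta_K$ of $[0,\infty)$ such that, if $F$ is injective on $B(0,2r)$, then for distinct $o,p,q\in B(0,r)$,*

$$|F(p)-F(o)|\le\eta_K\Big(\frac{|p-o|}{|q-o|}\Big)\,|F(q)-F(o)| .$$

**Lemma A.3** ([5,15]). *Three-colourability of planar graphs is NP-complete. Every planar graph can be drawn in polynomial time in a grid of polynomial size so that its vertices are disjoint horizontal segments and its edges are vertical segments with disjoint interiors, each meeting only the segments of its two endpoints.*
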